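# Spurious Minima of the Gradient-based Nikaido-Isoda Function in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gradient-based Nikaido-Isoda (GNI) function sums what the players of a game would each gain from one gradient step of size $\eta$. Descent on it reaches a Nash equilibrium under a Polyak-Łojasiewicz (PL) inequality, which is known to hold in quadratic games. We ask whether strong monotonicity also suffices. It does not, even when all $N$ players minimize the same strongly convex cost. Below the condition number $(\sqrt N+3)/(\sqrt N-1)$, the PL inequality holds for small $\eta$. From this value on, a single smooth game has infinitely many spurious local minima for every admissible $\eta$. We find the exact threshold for each $\eta$, and the safe range of $\eta$ in zero-sum games up to a constant factor. In two-player common-cost games, the secant approximation of the GNI gradient converges where the exact gradient is trapped. Finally, among merit functions built from unilateral deviations, only functions of the players' gradients avoid spurious stationary points for all $N$.

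## 1. Introduction

Consider a game with $N\ge2$ players, in which player $i$ chooses the $i$th block of $x\in\mathbb R^n$ to minimize $f_i(x)$. Let $E_i$ be the orthogonal projector onto that block, and let $F=\sum_iE_i\nabla f_i$. When each cost is convex in its owner's block, the Nash equilibria are the zeros of $F$. Raghunathan, Cherian and Jha (2019) proposed to find them by minimizing the GNI function

$$V(x)=\sum_{i=1}^N\big[f_i(x)-f_i(x-\eta E_iF(x))\big],\qquad 0<\eta\le 1/L,\tag{1}$$

where $L$ is the smoothness constant.

They showed that gradient descent approaches stationarity for $V$, and that it reaches an equilibrium if $V$ satisfies a PL inequality. They verified this inequality for quadratic games and met no other stationary points in their experiments. Their appendix shows that the residual $\|F\|^2$ satisfies a PL inequality in every strongly monotone game. Since $V$ is within constant factors of $\eta\|F\|^2$, one expects the same of $V$, at least for small $\eta$.

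In this paper, we show that this expectation is false and determine where it fails. The extremal examples are *team games*, in which $f_1=\dots=f_N=P$, with $\mu I\preceq\nabla^2P\preceq LI$. The sign of one explicit number, depending on $N,\mu,L$ and $\eta$, decides whether $V$ can have spurious minima (§3). In two-player zero-sum games, they can appear once $\eta$ reaches the order $\sqrt{\mu/L^3}$ (§4). The secant method of Raghunathan et al., which was designed as a cheap approximation, converges globally for small $\eta$ in two-player team and zero-sum games of any condition number (§5). We also find the threshold for the classical Nikaido-Isoda (NI) function, and prove that no other form of unilateral look-ahead escapes the problem (§6).

The table gives the critical condition numbers $L/\mu$ for team games, when $\eta$ may be chosen as small as desired.

| Method | Critical value | $N=2$ | $N=3$ | $N=25$ |
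|---|---|---|---|---|
| NI, with any quadratic regularization | $\frac{\sqrt N+1}{\sqrt N-1}$ | 5.83 | 3.73 | 1.5 |
| GNI, exact gradient | $\frac{\sqrt N+3}{\sqrt N-1}$ | 10.66 | 6.46 | 2 |
| GNI, secant direction | $\frac{\sqrt N+\sqrt2}{\sqrt N-\sqrt2}$ | $\infty$ | 9.90 | 1.79 |

These are worst-case results. We make no claim about how often the spurious minima arise in applications, or about the size of their basins.

## 2. Related Work

The NI function goes back to Nikaido and Isoda (1955). Von Heusinger and Kanzow (2009a,b) studied its regularized form and excluded spurious stationary points by assuming an inequality between gradients at the current point and at the best responses. Bigi and Passacantando (2015) compare such assumptions with other monotonicity conditions for abstract equilibrium problems. For the gap function of Fukushima (1992), which reduces to the residual in the absence of constraints, a positive definite Jacobian is enough. Tsaknakis and Hong (2021) identify zero-sum games in which the regularized NI function is convex, and Dou et al. (2019) extend GNI to mixed strategies.

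Two recent papers use NI functions as Lyapunov functions. Latafat, Tatarenko and Bemporad (2026) prove descent along a corrected best-response method, under a condition that monotonicity does not imply. Ghosh (2026) proves convergence of best-response dynamics in strongly monotone games with bilinear interactions, and constructs attracting cycles without that restriction. He also obtains a threshold $1+4/\sqrt N+O(1/N)$ for those dynamics in affine congestion games. These results concern response dynamics rather than stationary points of a merit function.

Descent on the residual was analyzed by Abernethy, Lai and Wibisono (2019). Shugart and Altschuler (2025) analyze a different finite-difference method, which approximates a combination of gradient play and residual descent, without third-order smoothness. The idea of building worst cases by interpolating finitely many gradients comes from performance estimation (Taylor, Hendrickx and Glineur, 2017).

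It is thus recognized that the analysis of NI-type functions calls for more than monotonicity. To our knowledge, no sharp threshold was known for any of them, and the question had not been studied for GNI.

## 3. Stationary Points of the GNI Function

Fix $0<\mu<L$ and put
$$m=\frac{L+\mu}2,\qquad\delta=\frac{L-\mu}2,\qquad\kappa=\frac L\mu .$$
Throughout, $0<\eta\le1/L$, the Jacobian of $F$ is $J$, and *smooth* means $C^\infty$. We write $v_i=E_iv$. When actions are scalar, $e_1,\dots,e_N$ are the unit vectors and $\mathbf 1$ is their sum.

**Assumption 1.** The costs are $C^2$, and $\|J(x)-mI\|\le\delta$ for all $x$.

Equivalently, gradient play $x\mapsto x-F(x)/m$ contracts by the factor $(\kappa-1)/(\kappa+1)$. The map $F$ is then $\mu$-strongly monotone and $L$-Lipschitz, so there is a unique equilibrium $x^\star$. A team game satisfies Assumption 1 exactly when $\mu I\preceq\nabla^2P\preceq LI$.

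A stationary point of a merit function is *spurious* if $F\ne0$ there. A *trap* is a spurious stationary point of $V$ at which $\nabla^2V\succ0$.

At a given point $x$, write $g=F(x)$, $y^i=x-\eta g_i$ and $h=\sum_iE_iF(y^i)$, and define
$$G(d)=\sum_i\big[\nabla f_i(x+d_i)-\nabla f_i(x)\big]=\int_0^1\sum_iJ(x+td_i)^Td_i\,dt.\tag2$$
The chain rule gives
$$\nabla V(x)=-G(-\eta g)+\eta J(x)^Th.\tag3$$
For smooth costs, with $Y_i=I-\eta E_iJ(x)$, it also gives
$$\nabla^2V(x)=\sum_i\big[\nabla^2f_i(x)-Y_i^T\nabla^2f_i(y^i)Y_i+\eta\nabla^3f_i(x)[h_i]\big].\tag4$$

The integrand in (2) takes the $N$ block rows of $J$ from $N$ different points. Such a mixture of positive definite matrices can be singular. Its effect is measured by
$$\gamma=\mu+m\theta-\delta r,\qquad\text{where }\ \theta=1-\eta\mu,\quad r=\sqrt{N-1+\theta^2}.\tag5$$

**Lemma 1.** Under Assumption 1, $\langle\nabla V(x),g\rangle>\eta\gamma\|g\|^2$ whenever $g\neq0$.

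*Proof.* Write $J=mI+\delta R$, so that $\|R\|\le1$, and let $u=g/\|g\|$. For $t\in[0,1]$ define
$$w^i=R(x-t\eta g_i)^Tu_i,\qquad a=\sum_iE_iw^i,\qquad c=\sum_i\langle(I-E_i)w^i,u-u_i\rangle .$$
Then $\sum_i\langle w^i,u\rangle=\langle a,u\rangle+c$. Since $\sum_i\|w^i\|^2\le1$ and $\sum_i\|u-u_i\|^2=N-1$, the Cauchy-Schwarz inequality gives
$$|c|\le\sqrt{N-1}\,\sqrt{1-\|a\|^2}.$$
The diagonal blocks of $J$ are symmetric, so
$$h/\|g\|=(1-\eta m)u-\eta\delta\int_0^1a\,dt,$$
where $1-\eta m>0$. Moreover, $\langle J^Th,u\rangle\ge m\langle h,u\rangle-\delta\|h\|$. Substituting in (3), and bounding $\|h\|$ by the triangle inequality, we get
$$\frac{\langle\nabla V,g\rangle}{\eta\|g\|^2}\ge m+\mu(1-\eta m)+\delta\int_0^1\big[(1-\eta m)\langle a,u\rangle-\eta\delta\|a\|+c\big]dt .$$
The first two terms sum to $\mu+m\theta$. The integrand is at least
$$-\theta\|a\|-\sqrt{N-1}\sqrt{1-\|a\|^2}\ \ge\ -r .$$

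Equality with $-r$ requires $\langle a,u\rangle=-\theta/r$ and $c=-(N-1)/r$, whose sum is less than $-1$. At $t=0$, however, $\langle a,u\rangle+c=\langle R(x)^Tu,u\rangle\ge-1$. The integrand is continuous, so the inequality is strict. ∎

### 3.1. Games with Prescribed Derivatives

We use the following theorem of Wells (1973) and Le Gruyer (2009). Given numbers $\phi_p$ and vectors $v_p$ for $p$ in a finite subset of $\mathbb R^n$, there is a function $\phi$ with 1-Lipschitz gradient, $\phi(p)=\phi_p$ and $\nabla\phi(p)=v_p$ if and only if, for all $p,q$,
$$\big|\phi_p-\phi_q-\tfrac12\langle v_p+v_q,p-q\rangle\big|\le\tfrac14\big(\|p-q\|^2-\|v_p-v_q\|^2\big).\tag6$$

**Lemma 2.** For $0<\theta\le1$ and $r=\sqrt{N-1+\theta^2}$, there is $\phi_\theta:\mathbb R^N\to\mathbb R$ with 1-Lipschitz gradient such that
$$\nabla\phi_\theta(0)=0,\qquad\nabla\phi_\theta(e_i)=\big(\mathbf 1-(1-\theta)e_i\big)/r .$$

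*Proof.* Prescribe the values $0$ at the origin and $\theta/(2r)$ at each $e_i$. The left side of (6) then vanishes for every pair. The gradients at the $e_i$ are unit vectors, and any two are at distance $\sqrt2(1-\theta)/r\le\sqrt2$. Hence the right side is nonnegative. ∎

Let $\mathcal C$ be a bounded open convex set of symmetric matrices. Call $P$ *admissible* if $\nabla P$ is Lipschitz and $\nabla^2P$ lies almost everywhere in a compact subset of $\mathcal C$. Unless stated otherwise, $\mathcal C=\{H:\|H-mI\|<\delta\}$.

We modify admissible functions with the standard logarithmic cutoff. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $s>0$ and $0<\epsilon\le1$, put $\chi_s(x)=\zeta(\epsilon\log(\|x\|/s))$ and $\chi_s(0)=1$. Then $\|x\|\|\nabla\chi_s\|+\|x\|^2\|\nabla^2\chi_s\|=O(\epsilon)$, uniformly in $s$. Consequently, if a smooth $D$ satisfies $|D(x)|\le C\|x\|^2$ and $\|\nabla D(x)\|\le C\|x\|$ for $\|x\|\le s$, then
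$$\nabla^2(\chi_sD)=\chi_s\nabla^2D+O(C\epsilon).\tag7$$

**Lemma 3.** Let $P_0$ be admissible and $Z$ a finite set. For each $z\in Z$, let $Q_z$ be a polynomial with the same value and gradient as $P_0$ at $z$, and with $\nabla^2Q_z(z)\in\mathcal C$. Then some smooth admissible $P$ equals $Q_z$ near each $z$.

*Proof.* Mollifying $P_0$ keeps its Hessian in a fixed compact convex subset of $\mathcal C$, and changes its values and gradients on $Z$ arbitrarily little. Restore these by adding small affine functions multiplied by fixed bump functions. The result $P_1$ is smooth and admissible.

Choose $s$ so that the closed balls of radius $s$ around $Z$ are disjoint and $\nabla^2Q_z\in\mathcal C$ on the ball around $z$. Put
$$P=P_1+\sum_z\chi_s(\cdot-z)(Q_z-P_1).$$
By (7), on each ball $\nabla^2P$ is within $O(\epsilon)$ of a convex combination of $\nabla^2P_1$ and $\nabla^2Q_z$. Thus $P$ is admissible for small $\epsilon$. ∎

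**Lemma 4.** Consider games $f_i=s_iP$ with fixed signs $s_i=\pm1$. Let $P_0$ be admissible and $H\in\mathcal C$. Evaluate (3) at $x=0$ using the gradients of $P_0$ and using $H$ as the Hessian at $0$. If the result is zero and $h\ne0$, then some smooth admissible $P$, with the same gradients at $0,y^1,\dots,y^N$, has a trap at $0$.

*Proof.* Put $v=\sum_is_ih_i\neq0$. Apply Lemma 3 on $\{0,y^1,\dots,y^N\}$ with
$$Q_0(x)=P_0(0)+\langle\nabla P_0(0),x\rangle+\tfrac12x^THx+A\langle v,x\rangle\|x\|^2,$$
and with any permitted quadratics at the other points. Then $\nabla V(0)=0$, and $g\ne0$ because $h\ne0$. The third-order terms in (4) sum to $\eta A(2\|v\|^2I+4vv^T)$. The other terms are bounded independently of $A$, since $\mathcal C$ is bounded. Taking $A$ large gives $\nabla^2V(0)\succ0$. ∎

### 3.2. The Threshold is Exact

The main result says that nothing was lost in Lemma 1.

**Theorem 1.** Let $\gamma$ be given by (5).

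(i) If $\gamma\ge0$, then in every game satisfying Assumption 1 the only stationary point of $V$ is $x^\star$, and
$$\|\nabla V\|\ge\eta\gamma\|F\|,\qquad\|\nabla V\|^2\ge\eta\gamma^2V.$$
The constant in the first bound cannot be increased.

(ii) If $\gamma<0$, then some smooth team game with scalar actions satisfies Assumption 1 and has a trap.

*Proof.* Uniqueness and the first bound in (i) follow from Lemma 1. Convexity of each cost in its own block gives $V\le\eta\|F\|^2$, and hence the second bound.

For the remaining claims, let $0\le\delta'<\delta$ and $\mu'=m-\delta'$. Define $\theta',r',\gamma'$ by (5) with $\mu',\delta'$ in place of $\mu,\delta$. Consider the admissible cost
$$P_0(x)=\tfrac m2\|x\|^2-\tfrac1\eta\langle\mathbf 1,x\rangle-\delta'\phi_{\theta'}(x).\tag8$$
At $x=0$ we have $g=-\mathbf 1/\eta$ and $y^i=e_i$. Therefore
$$G(-\eta g)=\Big(m-\delta'\frac{N-1+\theta'}{r'}\Big)\mathbf 1,\qquad \eta h=\Big(-1+\eta m-\frac{\eta\delta'\theta'}{r'}\Big)\mathbf 1 .$$
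Every entry of $h$ is negative. With the Hessian $H=\mu'I$ at the origin, (3) becomes
$$\nabla V(0)=\Big(-\mu'-m\theta'+\delta'\frac{N-1+\theta'^2}{r'}\Big)\mathbf 1=-\gamma'\mathbf 1=\eta\gamma'g .$$
Lemma 3 realizes these data in a smooth game. Letting $\delta'\uparrow\delta$ proves that the constant in (i) is optimal.

At $\delta'=0$ we have $\gamma'=m(2-\eta m)>0$. If $\gamma<0$, then by continuity $\gamma'=0$ for some $\delta'<\delta$, and Lemma 4 gives (ii). ∎

### 3.3. One Game Defeats Every Step

The game in Theorem 1(ii) depends on $\eta$, which leaves open the possibility of tuning $\eta$ to the game. The next result rules this out.

**Theorem 2.** Let $\kappa_N=(\sqrt N+3)/(\sqrt N-1)$.

(i) If $\kappa<\kappa_N$, then $\gamma>0$ for all sufficiently small $\eta$.

(ii) If $\kappa\ge\kappa_N$, there is a smooth team game with scalar actions, satisfying Assumption 1, that has infinitely many traps for every $\eta\in(0,1/L]$. Its third derivatives can be bounded by any prescribed positive constant.

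*Proof.* Since $\partial\gamma/\partial\theta=m-\delta\theta/r>0$, the number $\gamma$ is strictly decreasing in $\eta$. Its limit as $\eta\to0$ is $\frac12[L+3\mu-(L-\mu)\sqrt N]$, which is positive exactly when $\kappa<\kappa_N$. This proves (i), and shows in case (ii) that $\gamma<0$ for every $\eta$.

Fix $\eta_0\in(0,1/L]$ and take the admissible $P$ constructed in Theorem 1(ii). Its trap and the points $y^i$ differ from $x^\star$, because $g$ and all $h_i$ are nonzero. Translate and subtract a constant so that $x^\star=0$ and $P(0)=0$. By the implicit function theorem, a trap persists for $\eta$ in an open interval around $\eta_0$. After shrinking the interval, these traps and their points $y^i$ lie in a compact set $K$ that avoids $0$.

Let $D=P-\frac m2\|x\|^2$, so that $\sup\|\nabla^2D\|<\delta$. Put $\widetilde D=(\chi_{s'}-\chi_s)D$, choosing first $\epsilon$ small, and then $s$ small and $s'$ large. By (7), $\|\nabla^2\widetilde D\|\le\delta$. Moreover, $\widetilde D$ equals $D$ near $K$ and has compact support away from $0$.

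Countably many such intervals cover $(0,1/L]$. List their functions as $\widetilde D_1,\widetilde D_2,\dots$, repeating each infinitely often, and set
$$P^*(x)=\tfrac m2\|x\|^2+\sum_k\lambda_k^2\,\widetilde D_k(x/\lambda_k).$$
Let $\lambda_k$ grow so fast that the summands are supported in disjoint annuli tending to infinity. The third derivative of the $k$th summand scales as $1/\lambda_k$, so it can be made as small as required. Thus $P^*$ is smooth and satisfies Assumption 1.

The GNI function of $\lambda^2P(\cdot/\lambda)$ is $\lambda^2V(\cdot/\lambda)$, with the same $\eta$. Near a point $x$, the GNI function depends only on the cost near $x,y^1,\dots,y^N$. Hence the $k$th annulus contains a trap for every $\eta$ in the $k$th interval. ∎

The traps must escape to infinity as $\eta\to0$. Indeed, for a fixed game, (2) and (3) give $\nabla V/\eta=2J^Tg+o(\|g\|)$ uniformly on bounded sets.

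## 4. Gradient Descent on GNI

Consider the iteration $x^{k+1}=x^k-\rho\nabla V(x^k)$. If $\gamma>0$ and $\nabla V$ is $L_V$-Lipschitz, then Theorem 1 and the descent lemma give, for $\rho=1/L_V$,
$$V(x^{k+1})\le\Big(1-\frac{\eta\gamma^2}{2L_V}\Big)V(x^k).$$
In contrast, a trap $\bar x$ attracts an open set of initial points whenever $0<\rho<2/\|\nabla^2V(\bar x)\|$, since then $\|I-\rho\nabla^2V(\bar x)\|<1$.

### 4.1. Zero-Sum Games

With two opposed players, a small step does remove all traps. We replace Assumption 1 by the usual minimax hypothesis.

**Assumption 2.** $N=2$ and $f_1=f=-f_2$, where $f$ is $C^2$, $\|\nabla^2f\|\le L$, $\nabla^2_{11}f\succeq\mu I$ and $\nabla_{22}^2f\preceq-\mu I$.

Again $F$ is $\mu$-strongly monotone and $L$-Lipschitz. The next lemma is a quantitative form of the usual proof of this monotonicity.

**Lemma 5.** Under Assumption 2, for all $x$ and $d$,
$$\langle G(d),d\rangle\ge\frac\mu2\|d\|^2+\frac1{2L}\sum_i\|E_iF(x+d_i)-g_i\|^2 .$$

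*Proof.* Put $p=x+d_1$ and $q=x+d_2$, so that $G(d)=\nabla f(p)-\nabla f(q)$. Let $B_i(a,b)=f_i(a)-f_i(b)-\langle\nabla f_i(b),a-b\rangle$. Expanding shows that
$$\langle G(d),d\rangle=B_1(x,p)+B_2(x,q)+B_1(x+d,q)+B_2(x+d,p).$$
In each term $B_i$, the two points differ only in block $i$. Strong convexity bounds the sum of the last two terms below by $\frac\mu2\|d\|^2$. For the first two, use $B_i(a,b)\ge\frac1{2L}\|E_i(F(a)-F(b))\|^2$, which holds because $f_i$ is convex and $L$-smooth in that block (Nesterov, 2004, Theorem 2.1.5). ∎

**Theorem 3.** Under Assumption 2,
$$\langle\nabla V,F\rangle\ge\tfrac\eta2(3\mu-\eta^2L^3)\|F\|^2 .$$
Hence $V$ satisfies a PL inequality if $\eta<\sqrt{3\mu/L^3}$. Conversely, if $9\sqrt{\mu/L^3}\le\eta\le1/L$, some smooth game on $\mathbb R^2$ satisfies Assumption 2 and has a trap.

*Proof.* Put $\tau=\|g-h\|$. Then $\langle J^Th,g\rangle\ge\mu\|g\|^2-L\|g\|\tau$. Lemma 5 with $d=-\eta g$, together with (3), gives
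$$\langle\nabla V,g\rangle\ge\tfrac32\eta\mu\|g\|^2+\frac{\tau^2}{2L\eta}-\eta L\|g\|\tau .$$
Minimizing over $\tau$ proves the bound. The PL inequality follows from $V\le\eta\|F\|^2$.

For the converse, rescale so that $L=1$. Then $\mu\le\eta^2/81\le1/81$. Put $a=1.01\mu<0.0125$, $p=1-\eta a$ and $q=1-\eta/2$. Define $b>0$ by
$$b^2(p-q)^2=4a(1+p)(\tfrac12+aq).\tag9$$
Since $p-q\ge0.4875\,\eta$, we have $b^2\le18\mu/\eta^2<1/4$. Let $b_0=-b(p+q)/2$. Both matrices
$$H_0=\begin{pmatrix}a&b_0\\b_0&-\frac12\end{pmatrix},\qquad H=\begin{pmatrix}a&b\\b&-a\end{pmatrix}$$
lie in $\mathcal C=\{A:\|A\|<1,\ A_{11}>\mu,\ A_{22}<-\mu\}$.

Let $\Sigma=\operatorname{diag}(1,-1)$ and $P_0(x)=\frac12x^TH_0x+\langle\Sigma g,x\rangle$. At the origin, $F=g$ and $h=\operatorname{diag}(p,q)g$. With Hessian $H$ there, the right side of (3) equals
$$\eta(H_0\Sigma g+H\Sigma h)=\eta\begin{pmatrix}a(1+p)&b(p-q)/2\\b(p-q)/2&\frac12+aq\end{pmatrix}g .$$
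This matrix is singular by (9). Choose $g\neq0$ in its kernel and apply Lemma 4. ∎

In particular, the standard choice $\eta=1/L$ admits traps once $\kappa\ge81$.

## 5. Secant Descent on GNI

To avoid Hessians, Raghunathan et al. also proposed the iteration $x^{k+1}=x^k-\rho S(x^k)$, where
$$S(x)=\sum_i\big[\nabla f_i(x+\eta h_i)-\nabla f_i(x-\eta g_i)\big].$$
Their linear rate assumes that $\nabla V$ is Lipschitz, that $V$ satisfies a PL inequality, and that $\|S-\nabla V\|\le\tau\|\nabla V\|$ for some $\tau<1$. The following result needs none of these assumptions.

**Theorem 4.** Consider a two-player team game satisfying Assumption 1, or a zero-sum game satisfying Assumption 2. If $\eta\le\frac15\sqrt{\mu/L^3}$ and $0<\rho\le1/(14L)$, then the secant iterates satisfy
$$\|x^k-x^\star\|^2\le2\kappa^2\big(1-\rho\eta\mu^2/6\big)^k\|x^0-x^\star\|^2 .$$

*Proof.* Note that $\eta L\le1/5$.

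*Team games.* Let $\xi=g-h$, so that $\|\xi\|\le\eta L\|g\|$. In $S$, pair the point $x+\eta h_1$ with $x-\eta g_2$, and $x+\eta h_2$ with $x-\eta g_1$. This gives
$$S=\eta H_1(g-\xi_1)+\eta H_2(g-\xi_2),$$
where $H_1,H_2$ are averages of $\nabla^2P$ along segments. Put $q=g^T(H_1+H_2)g\ge2\mu\|g\|^2$. Then $L\|\xi\|^2\le\mu\|g\|^2\le q/2$. Using $2|\xi_i^TH_ig|\le g^TH_ig+L\|\xi_i\|^2$ and $H_i^2\preceq LH_i$, we obtain
$$\langle S,g\rangle\ge\tfrac\eta2(q-L\|\xi\|^2)\ge\tfrac14\eta q,\qquad\|S\|^2\le4\eta^2L(q+L\|\xi\|^2)\le6\eta^2Lq .$$
The descent lemma yields
$$P(x-\rho S)\le P(x)-\rho\eta q\big(\tfrac14-3\rho\eta L^2\big)\le P(x)-\tfrac18\rho\eta q.$$
Strong convexity gives $q\ge4\mu^2(P(x)-P(x^\star))$. Hence $P-P(x^\star)$ contracts by the factor $1-\rho\eta\mu^2/2$, which implies the claim.

*Zero-sum games.* We show that $S$ approximates the gradient of a different merit function,
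$$U(x)=\max_d\Big\{W(x,d)-\tfrac1\eta\|d\|^2\Big\},\qquad W(x,d)=\sum_i\big[f_i(x+d_i)-f_i(x-d_i)\big].$$
Each cost is convex in its own block, so $\|W_{dd}\|\le L$ and $|W-2\langle g,d\rangle|\le\frac L2\|d\|^2$. It follows that
$$\tfrac9{10}\eta\|g\|^2\le U\le\tfrac{10}9\eta\|g\|^2.\tag{10}$$
The maximizer $d$ is unique, is a $C^1$ function of $x$, and satisfies
$$d=\tfrac\eta2(g^++g^-),\qquad g^\pm=\sum_iE_iF(x\pm d_i).$$
Differentiating gives $\nabla U=G(d)-G(-d)$ and
$$\nabla^2U=W_{xx}+W_{xd}\big(\tfrac2\eta I-W_{dd}\big)^{-1}W_{dx}.$$
Since $\|W_{xx}\|\le4L$ and $\|W_{xd}\|\le2\sqrt2L$, we get $\|\nabla^2U\|\le5L$.

Assume $g\neq0$, so that $d\ne0$, and put $\sigma^2=\|g^+-g\|^2+\|g^--g\|^2$. Lemma 5, applied to $d$ and to $-d$, gives $\langle\nabla U,d\rangle\ge\mu\|d\|^2+\sigma^2/(2L)$. Hence
$$\|\nabla U\|\ge\mu\|d\|,\qquad\|\nabla U\|\ge\sigma\sqrt{2/\kappa}.\tag{11}$$
The equation for $d$ gives $\eta\|g\|\le(1+\eta L)\|d\|$. With (10) and (11), this yields $\|\nabla U\|^2\ge\frac12\eta\mu^2U$.

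The same equation bounds both $\|d-\eta g\|$ and $\|d-\eta g^-\|$ by $\eta\sigma/\sqrt2$. Also, $\|h-g^-\|\le L\|d-\eta g\|$. Comparing $S$ and $\nabla U$ term by term and using (11),
$$\|S-\nabla U\|\le\sqrt2L\big(\|\eta h-d\|+\|\eta g-d\|\big)\le(2+\eta L)\eta L\sigma\le\tfrac13\|\nabla U\| .$$
The descent lemma now gives
$$U(x-\rho S)\le U-\rho\big(\tfrac23-\tfrac{40}9L\rho\big)\|\nabla U\|^2\le\big(1-\rho\eta\mu^2/6\big)U.$$
Conclude with (10) and $\mu\|x-x^\star\|\le\|g\|\le L\|x-x^\star\|$. ∎

For $\kappa\ge\kappa_2=5+4\sqrt2$, Theorems 2 and 4 apply to the same game with the same $\eta$. Exact gradient descent then has infinitely many attracting traps, while its secant approximation reaches the equilibrium from every initial point. This protection is specific to two players.

**Proposition 1.** Let $N\ge3$ and $\hat\kappa_N=(\sqrt N+\sqrt2)/(\sqrt N-\sqrt2)$, and consider team games satisfying Assumption 1. If $\kappa<\hat\kappa_N$, then for all small $\eta$, uniformly over these games, $S$ vanishes only at $x^\star$. If $\kappa>\hat\kappa_N$, then for every $\eta$ there is a smooth such game in which $S$ has another zero.

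*Proof.* Replacing $h$ by $g$ changes $S$ by at most $\sqrt N\eta^2L^2\|g\|$. Then pair $x+\eta g_i$ with $x-\eta g_{i+1}$, cyclically. Since $\sum_i\|g_i+g_{i+1}\|\le\sqrt{2N}\|g\|$, we obtain
$$\|S\|\ge\eta\big(2m-\delta\sqrt{2N}-\sqrt N\eta L^2\big)\|g\|.$$
This proves the first claim, because $\kappa<\hat\kappa_N$ means $2m>\delta\sqrt{2N}$.

For the second, put $\delta'=m\sqrt{2/N}<\delta$, $b=(2N)^{-1/2}$ and $\lambda=1-\eta m(1-1/N)$. Prescribe
$$\phi(te_i)=bt^2/2,\qquad\nabla\phi(te_i)=tb\mathbf 1,\qquad t\in\{0,1,-\lambda\}.$$
The left side of (6) vanishes. The right side is nonnegative because $(s-t)^2/2\le\|se_i-te_j\|^2$. Use this $\phi$ in (8). At the origin, $-\eta g_i=e_i$ and $\eta h_i=-\lambda e_i$, so
$$S(0)=-(1+\lambda)(m-\delta'bN)\mathbf 1=0.$$
Lemma 3 makes the game smooth without changing these gradients. ∎

## 6. Other Merit Functions

### 6.1. The Classical NI Function

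One might blame the traps on the use of a gradient step in place of a best response. In fact, exact best responses give a lower threshold. For $\alpha\ge0$, let
$$\psi_\alpha(x)=\max_d\sum_i\Big[f_i(x)-f_i(x+d_i)-\tfrac\alpha2\|d_i\|^2\Big].$$

**Proposition 2.** If $\kappa\le(\sqrt N+1)/(\sqrt N-1)$, then $\psi_\alpha$ has no spurious stationary point under Assumption 1. Otherwise, it has a spurious strict local minimum in some smooth team game satisfying Assumption 1.

*Proof.* The maximizer $d$ is unique and vanishes exactly when $g=0$. Moreover, $\nabla\psi_\alpha=-G(d)$. By (2), $\langle G(d),d\rangle$ is the integral of a continuous function that is at least $(m-\delta\sqrt N)\|d\|^2$ everywhere, and at least $\mu\|d\|^2$ at $t=0$. The condition on $\kappa$ says that $m\ge\delta\sqrt N$, so the first claim follows.

Otherwise, put $\delta'=m/\sqrt N<\delta$ and
$$P_0(x)=\tfrac m2\|x\|^2-(m-m/N+\alpha)\langle\mathbf 1,x\rangle-\delta'\phi_1(x).$$
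Use Lemma 3 to obtain $P$ with Hessian $(m+\delta')I$ at $0$ and $(m-\delta')I$ at each $e_i$. Since $\partial_iP(e_i)=-\alpha$, the maximizer at $0$ is $d=\mathbf 1$, and $G(\mathbf 1)=(m-\delta'\sqrt N)\mathbf 1=0$. Finally,
$$\psi_\alpha(x)\ge\sum_i\big[P(x)-P(x+e_i)-\alpha/2\big],$$
with equality at $0$. The right side has zero gradient and Hessian $2N\delta'I$ there. ∎

### 6.2. Only Residuals Survive Many Players

Let actions be scalar, and let $x_i$ now denote the $i$th coordinate. The effect of every unilateral deviation on player $i$'s cost is recorded in the *slice*
$$\varphi_i^x(t)=f_i(x+te_i)-f_i(x).$$
Let $\mathcal S$ be the set of smooth $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$ and $\mu<\inf\varphi''\le\sup\varphi''<L$. A *unilateral merit function* has the form
$$M(x)=\sum_i\Gamma(\varphi_i^x),\qquad\Gamma:\mathcal S\to\mathbb R .$$
We require only a chain rule for $\Gamma$: there are compactly supported distributions $\Lambda_\varphi$ such that $\frac d{ds}\Gamma(\varphi_s)=\Lambda_{\varphi_s}(\partial_s\varphi_s)$ for every family $\varphi_s\in\mathcal S$ that is jointly smooth in $(s,t)$.

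This covers $\psi_\alpha$, differences of two such functions, GNI with any number of inner steps, and the sum of the players' squared Newton decrements. It also covers the residuals $\Gamma(\varphi)=\omega(\varphi'(0))$. If $\omega$ is $C^1$ and $\omega'$ vanishes only at $0$, these have no spurious stationary points, because $\nabla M=J^T\big(\omega'(\partial_if_i)\big)_i$.

**Theorem 5.** Suppose $\Gamma$ takes different values on two slices with the same nonzero slope at $0$. Then, for every sufficiently large $N$, the function $M$ has a spurious stationary point in some smooth team game satisfying Assumption 1.

*Proof.* Let $K$ be the difference of the two slices, so that $K(0)=K'(0)=0$ and $|K''|\le L$. By the mean value theorem, some $\varphi$ on the segment between them has $\Lambda_\varphi(K)\ne0$. Choose $T$ so that $\Lambda_\varphi$ is supported in $(-T,T)$. Let $\chi$ be a smooth radial cutoff, with a profile independent of $N$, equal to $1$ for $\|x\|\le T$ and to $0$ for $\|x\|\ge2T$. Define
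$$P(x)=\sum_i\varphi(x_i)+\epsilon R(x),\qquad R(x)=\chi(x)\sum_{i\ne j}x_jK(x_i).$$

The function $R$ vanishes on the coordinate axes, so all slices at the origin equal $\varphi$. For $|t|<T$, we have $\partial_jR(te_i)=K(t)$ if $j\ne i$, and $\partial_iR(te_i)=0$. The chain rule gives, for every $j$,
$$\partial_jM(0)=\Lambda_\varphi\big(\varphi'-\varphi'(0)\big)+(N-1)\epsilon\Lambda_\varphi(K).$$
All these derivatives vanish for a single choice of $\epsilon=O(1/N)$, while $\nabla P(0)=\varphi'(0)\mathbf 1\ne0$.

It remains to bound the Hessian. Write
$$\sum_{i\ne j}x_jK(x_i)=\langle\mathbf 1,x\rangle\sum_iK(x_i)-\sum_ix_iK(x_i).$$
We have $|K(t)|\le Lt^2/2$ and $|K'(t)|\le L|t|$. Thus, on $\|x\|\le2T$, the two sums on the right have values, gradients and Hessians bounded independently of $N$. Since $\|\mathbf 1\|=\sqrt N$, it follows that $\|\nabla^2R\|=O(\sqrt N)$ and $\|\epsilon\nabla^2R\|=O(N^{-1/2})$. So $P$ is admissible for large $N$. ∎

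## 7. Conclusions

The GNI function is comparable in value to the squared residual, but it does not inherit the residual's landscape. Under Assumption 1, the sign of $\gamma$ decides exactly whether spurious minima can occur, and the safe range of condition numbers shrinks to $1$ as the number of players grows. By Theorem 5, every other form of unilateral look-ahead also fails for enough players. The secant method avoids the problem in two-player team and zero-sum games. The sharp constant in Theorem 3 and the largest step for which Theorem 4 holds remain open.
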